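# Sharp Limits on Tolerable Perception Error for Lipschitz Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement-Robust Control Barrier Functions (MR-CBFs) guarantee safety when the perception error is less than half of a state-dependent feasibility margin. We determine how far this factor of two can be reduced by any controller, in the worst case over control affine systems with unconstrained inputs and Lipschitz barrier coefficients. For one input the optimal factor is $1$. For one barrier and several inputs it is $(2\cos^3(2\pi/9))^{-1/2}\approx1.0546$, or $3/(2\sqrt2)\approx1.0607$ if the controller cannot read the error bound. For $m$ inputs and arbitrarily many barriers with common Lipschitz bounds it is $\sqrt{2m/(m+1)}$. We also find the optimal factors for controllers that evaluate the dynamics only at the state estimate. With many barriers their factor is $2m/(m+1)$, and with one barrier, several inputs and no readable error bound, Sontag's formula with a specific gain is optimal among them. The upper bounds are achieved by static feedback. The matching examples use invertible sensors, unknown to the controller, and also defeat controllers with memory.

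## 1 Introduction

A learned perception module is never exact, and making it more accurate costs data. The designer of a safety-critical system therefore needs to know how much error a controller can absorb. A sufficient condition answers only part of this question, since it does not show whether a better controller would accept a worse sensor.

Control Barrier Functions (CBFs) [1] reduce safety to inequalities that are affine in the input. Dean, Taylor, Cosner, Recht and Ames [2] tightened these inequalities to account for measurement error. They proved that the tightened condition is feasible when the error is below an explicit function $\bar\varepsilon(x)$, and turned this bound into a requirement on training data. The framework was extended in [3]. Robust CBFs [4] need no error bound online, and preserve a compact safe set for sufficiently small errors. The closest later work is [5], which enforces the barrier inequality over the whole uncertainty set and gives a convex separation test for feasibility. In [6], infeasibility is avoided for single-input systems by shrinking the safe set. To our knowledge, no earlier work determines the best tolerance that can be guaranteed from the data used in [2].

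We make three contributions. First, we construct controllers that tolerate more error than $\bar\varepsilon$. Second, we construct systems showing that no causal controller improves on their constants. Third, we solve the same problem for *pointwise* controllers, which, like the filters in [2, 4], evaluate the dynamics only at the estimate. The table gives the optimal replacement for the factor $2$ in [2, Theorem 3], under the assumptions of Section 2. An *informed* controller reads the current error bound, as in [2], and a *blind* one does not.

| Controller | One input | One barrier, $m\ge2$ inputs | Any number of barriers, $m$ inputs |
|---|---|---|---|
| Informed | $1$ | $1.0546\ldots$ | $\sqrt{2m/(m+1)}$ |
| Blind | $1$ | $1.0606\ldots$ | $\sqrt{2m/(m+1)}$ |
| Pointwise, informed | $1$ | $1.1150\ldots$ | $2m/(m+1)$ |
| Pointwise, blind | $1$ | $1.1259\ldots$ | $2m/(m+1)$ |

The proofs borrow the separation argument of [5], the variance comparison used in proofs of Kirszbraun's theorem [7], energy-maximizing measures from distance geometry [8, 9], and Artstein's use of partitions of unity [10].

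Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to data collection, and Section 5 presents the extremal examples. The remaining proofs are in the appendices.

## 2 Background

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
with $f,g$ locally Lipschitz. The safe set is $\mathcal C=\{x:h_k(x)\ge0,\ k=1,\dots,K\}$, where each $h_k$ is continuously differentiable. We write $|\cdot|$ for the Euclidean norm. For an extended class $\mathcal K_\infty$ function $\alpha$ and constants $\mathfrak L_a,\mathfrak L_b>0$, put
$$a_k=\frac{L_fh_k+\alpha\circ h_k}{\mathfrak L_a},\qquad b_k=\frac{(L_gh_k)^\top}{\mathfrak L_b},\qquad u=\frac{\mathfrak L_a}{\mathfrak L_b}\,v .$$
The barrier inequalities become $a_k(x)+b_k(x)\cdot v\ge0$. We assume that every $a_k$ and $b_k$ is $1$-Lipschitz on $\mathbb R^n$. In [2], and in all our examples, $\mathfrak L_a=\mathfrak L_{L_fh}+\mathfrak L_{\alpha\circ h}$ and $\mathfrak L_b=\mathfrak L_{L_gh}$, where $\mathfrak L_\phi$ denotes a Lipschitz bound for $\phi$.

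Collect the coefficients in $c=(a_k,b_k)_{k\le K}$, with norm $\|c\|=\max_k\max\{|a_k|,|b_k|\}$. Define the *margin*
$$r(c)=\sup_{v\in\mathbb R^m}\min_k\frac{a_k+b_k\cdot v}{1+|v|},\qquad r(x)=r(c(x)).$$
Both functions are $1$-Lipschitz. For one barrier, $r=\max\{a,|b|\}$, which is $2\bar\varepsilon$ in the notation of [2]. A *plant* is a collection of these data with $r>0$ on $\mathcal C$. This is the strict CBF condition.

**Definition 1 (Accurate module).** A *perception module* consists of three locally Lipschitz maps: a sensor $y=p(x)$ with a locally Lipschitz left inverse, an estimator $\hat x=\hat q(y)$, and an error bound $\epsilon(y)>0$. It is *$s$-accurate* if
$$|\hat q(p(x))-x|\le\epsilon(p(x))\le r(x)/s\qquad\text{for all }x\in\mathcal C. \tag{1}$$

The MR-CBF filter imposes $a(\hat x)+b(\hat x)\cdot v\ge\epsilon(1+|v|)$. This is strictly feasible exactly when $r(\hat x)>\epsilon$. Since $r(\hat x)\ge r(x)-\epsilon$, the condition $\epsilon<r(x)/2$ suffices. This is [2, Theorem 3].

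For that filter the factor $2$ is necessary. Take $\dot x=-1+xu$, $h=x-1$, $\alpha(h)=h$ and $\mathfrak L_a=\mathfrak L_b=1$, so that $r(x)=x$ on $\mathcal C$. If $\hat x=\epsilon=x/2$ on $\mathcal C$, the constraint at $x=1$ reads $u-|u|\ge4$ and is infeasible. Yet the constant input $u=2$ is safe.

## 3 Sharp Tolerance Factors

A *controller* is a causal map from observed signals to locally integrable inputs. A blind controller observes $(y,\hat x)$, and an informed controller also observes $\epsilon(y)$. Either may use memory and complete knowledge of the plant, but is not told $p$. A pointwise controller knows $h_k,\alpha,\mathfrak L_a,\mathfrak L_b$, but has access to $f$ and $g$ only through the signals $f(\hat x)$ and $g(\hat x)$.

A closed loop is *safe* if, from every initial state in $\mathcal C$, solutions exist, remain in $\mathcal C$, and can be continued as long as the state stays bounded.

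**Definition 2 (Tolerance factor).** Fix a class of plants, with unrestricted state dimension, and a class of controllers. The *tolerance factor* is the infimum of all $s>0$ such that each plant has a controller that is safe with every $s$-accurate module. In the pointwise classes, one controller must serve all plants that differ only in $f$ and $g$.

**Theorem 1.** *For plants with one barrier and $m\ge2$ inputs, the informed and blind tolerance factors are, respectively,*
$$\kappa_1=\big(2\cos^3(2\pi/9)\big)^{-1/2},\qquad \kappa_2=\frac{3}{2\sqrt2}.$$
*For one barrier and one input, both factors are $1$, also for pointwise controllers.*

Thus, in the setting of [2, Theorem 3], errors up to $1.896\,\bar\varepsilon(x)$ can always be tolerated. For $m\ge 2$, errors up to $1.897\,\bar\varepsilon(x)$ can defeat every controller.

Applications often impose several barriers at once. The Segway in [2] has two.

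**Theorem 2.** *For plants with $m$ inputs and any number of barriers, the tolerance factor is $\sqrt{2m/(m+1)}$. For pointwise controllers it is $2m/(m+1)$. Both statements hold for informed and for blind controllers, and the lower bounds need only $m+1$ barriers.*

The first value is Jung's constant of $\mathbb R^m$ [11]. Uniformly in $m$ and $K$, the factor $2$ is therefore optimal for pointwise controllers, while using the model away from the estimate reduces it to $\sqrt2$.

For one barrier, optimal pointwise controllers have closed forms. Let $\kappa_3\approx1.1151$ be the root of $s^4-4s^3+4$ in $(1,2)$. Let $\kappa_4\approx1.1259$ be the least $s>1$ such that
$$P_s(\nu):=(s^2-1)\nu^2(\nu+s-2)-\nu+s\ge0\qquad\text{for all }\nu\ge s .$$
This number exists because the condition is closed, persists as $s$ increases, holds at $s=2$ and fails near $s=1$. Write $\hat a=a(\hat x)$ and $\hat b=b(\hat x)$.

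**Theorem 3.** *For plants with one barrier and $m\ge2$ inputs, the pointwise informed and blind tolerance factors are $\kappa_3$ and $\kappa_4$. For $s>\kappa_3$, the controller*
$$v=\frac{2\max\{\bar\epsilon-\hat a,0\}}{(\kappa_3^2-1)\bar\epsilon^{\,2}+|\hat b|^2}\,\hat b,\qquad \bar\epsilon=\epsilon\sqrt{s/\kappa_3}, \tag{2}$$
*is safe with every $s$-accurate module. For $s>\kappa_4$, so is*
$$v=\frac{\hat b}{\theta\Big(\hat a+\sqrt{\hat a^2+|\hat b|^2/\theta}\Big)},\qquad\theta=\kappa_4^2-1. \tag{3}$$

Equation (3) is the constant-gain version of Sontag's formula [12], whose use for safety is well established (see [13]). What is new here is the gain and its minimax optimality.

One might hope to do much better by changing the form of the bound. For blind controllers this is impossible.

**Proposition 1.** *Let $K=1$ and $m\ge2$, and let $\Phi$ be positive and continuous on $\{c:r(c)>0\}$. If $\Phi(c_0)>r(c_0)$ at even one point, then there is a plant for which no blind controller is safe with all modules satisfying $|\hat x-x|\le\Phi(c(x))$ on $\mathcal C$.*

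## 4 Learning with Less Data

Suppose that the estimator satisfies the non-parametric error bound of [2, Definition 4],
$$|\hat x-x|\le L\gamma+\sigma/\sqrt{N_\gamma(x)},$$
where $N_\gamma(x)$ counts the training states within distance $\gamma$ of $x$. The right side depends on the true state, but a blind controller never has to evaluate it.

**Corollary 1.** *Let $s$ exceed the blind tolerance factor for the class of the plant. Suppose that for all $x\in\mathcal C$ we have $r(x)>sL\gamma$ and*
$$N_\gamma(x)\ge\frac{s^2\sigma^2}{(r(x)-sL\gamma)^2}.$$
*Then a static blind controller is safe.*

*Proof.* The hypotheses give $|\hat x-x|\le r(x)/s$ on $\mathcal C$. This is all that the blind controllers of Appendix A use. ∎

The threshold in [2, Corollary 1] is the case $s=2$. Replacing its bandwidth $\gamma$ by $2\gamma/s$, with $L$ and $\sigma$ fixed, multiplies the required count by $(s/2)^2$ and the volume of each ball by $(2/s)^n$. The prescribed sampling density thus falls by $(2/s)^{n+2}$. With one input and four states, this ratio approaches $64$. This compares two sufficient conditions and is not a sample complexity lower bound.

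## 5 Worst-Case Examples

We now prove the lower bounds. A *profile* is a $1$-Lipschitz map $c(\xi)$ from $\mathbb R^d$ to coefficient vectors, with positive margin everywhere.

**Definition 3 (Trap).** A *trap of level $s_0$* consists of profiles $c^1,\dots,c^N$ that agree at $0$, points $\xi_j$, indices $k_j$, and weights $\lambda_j>0$ summing to one. Writing $(A_j,B_j)$ for the $k_j$-th pair in $c^j(\xi_j)$, we require
$$r(c^j(\xi_j))\ge s_0|\xi_j|,\qquad\sum_j\lambda_jA_j<0,\qquad\sum_j\lambda_jB_j=0 .$$
We also require every vector $b_k^j(\xi_j)$ to be among $B_1,\dots,B_N$, which is automatic for $K=1$.

**Lemma 1.** *A trap of level $s_0$ shows that the pointwise blind tolerance factor is at least $s_0$. If the profiles coincide, the bound holds without the restriction to pointwise controllers. If all $|\xi_j|$ are equal, the same conclusions hold for informed controllers.*

Appendix E proves this by building $N$ scenarios that give identical measurements and cannot all remain safe. Below, $\zeta>0$ is small, and vectors in $\mathbb R^2$ are padded with zeros when $m>2$.

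**One input.** Take the common profile $a=1-\zeta-|\xi|$, $b=\xi$, with points $\pm1$ and equal weights. This is a trap of level $1$.

**One barrier: two triangles.** Let $\xi_0,\xi_+,\xi_-$ form an isosceles triangle with apex $\xi_0$ and legs of length $\ell$. Assign weights $1-\mu,\mu/2,\mu/2$, and let $\bar\xi$ be the weighted mean. Take the common profile
$$a(\xi)=\mu\ell-\zeta-|\xi-\xi_0|,\qquad b(\xi)=\xi-\bar\xi .$$
The vector $b$ vanishes only at $\bar\xi$, where $a>0$ because $|\bar\xi-\xi_0|<\mu\ell$. The weighted means of $a$ and $b$ over the vertices are $-\zeta$ and $0$. The margins are at least $\mu\ell-\zeta$ at the apex and $|\xi_\pm-\bar\xi|$ at the other vertices.

For blind controllers, choose
$$\mu=\tfrac12,\qquad\xi_0=(0,-2),\qquad\xi_\pm=(\pm3,1).$$
Then $\mu\ell/|\xi_0|=3\sqrt2/4$ and $|\xi_\pm-\bar\xi|^2/|\xi_\pm|^2=9/8$. The level tends to $\kappa_2$ as $\zeta\to0$.

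For informed controllers, let $\mu=\mu_*:=1/(2\cos(2\pi/9))$. This is the unique root of $\mu^3-3\mu^2+1$ in $(0,1)$, and $\kappa_1^2=4\mu_*^3$. Choose the unit vectors
$$\xi_0=(0,-1),\qquad\xi_\pm=\big(\pm2\sqrt{\mu(1-\mu)},\,2\mu-1\big).$$
Then $(\mu\ell)^2=4\mu^3$ and $|\xi_\pm-\bar\xi|^2=4\mu(1-2\mu^2+\mu^3)=4\mu^3$. The level tends to $\kappa_1$.

**Many barriers: a simplex.** Let $N=K=m+1$, and let $\omega_1,\dots,\omega_N$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^m$. Use equal weights, $k_j=j$, and $b_k=W\omega_k$ with $W$ large. The map $v\mapsto(\omega_k\cdot v)_k$ is onto the vectors with zero sum. Hence, if the $a_k$ lie within $2$ of their mean $\bar a>0$, an input of size $O(1/W)$ makes every $a_k+b_k\cdot v$ equal to $\bar a$. Consequently $r\ge\bar a/(1+O(1/W))$.

For general controllers, take the common profile $a_k(\xi)=|\xi-\omega_k|-\zeta$, with $\xi_j=\omega_j$. Since $|\xi-\omega_k|\ge1-\xi\cdot\omega_k$, we have $\bar a\ge1-\zeta$ everywhere. At $\xi_j$,
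$$A_j=-\zeta,\qquad\bar a=\frac m{m+1}\sqrt{2+\frac2m}-\zeta=\sqrt{\frac{2m}{m+1}}-\zeta .$$

For pointwise controllers, take $d=1$ and $\xi_j=1$. On $[0,1]$, put $a^j_j=1-\zeta-\xi$ and $a^j_k=1-\zeta+\xi$ for $k\ne j$, and extend by constants. Then $\bar a\ge1-\zeta$ everywhere, $A_j=-\zeta$, and $\bar a=2m/(m+1)-\zeta$ at $\xi_j$.

Letting $\zeta\to0$ and $W\to\infty$ gives both lower bounds in Theorem 2.

**One barrier, pointwise controllers.** Fix $s>1$ and put $\theta=s^2-1$. Given $\hat c=(\hat a,\beta e_1)$ and radii $\rho_0$ and $\rho_\pm=\rho$, define
$$c_0=(\hat a+\rho_0,\,(\beta-\rho_0)e_1),\qquad c_\pm=(\hat a-\rho,\,b_\pm).$$
Here $b_\pm$ are mirror images across the $e_1$-axis with $|b_\pm|=s\rho$ and $|b_\pm-\beta e_1|=\rho$. They exist when $(s-1)\rho\le\beta\le(s+1)\rho$, and then $b_\pm\cdot e_1=(\theta\rho^2+\beta^2)/(2\beta)$.

We always take $\hat a=(s-1)\rho_0$, so that $r(c_j)\ge s\rho_j$. Let $c^j$ interpolate linearly from $\hat c$ at $0$ to $c_j$ at $\xi_j=\rho_j$, and extend it by constants. Its margin is at least $(s-1)\rho_j>0$. To obtain a trap of level $s$, it remains to find weights.

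*Informed case, $s<\kappa_3$.* Define
$$Q_s(\beta)=(4-s)\beta^2-2(2-s)\beta+s(s^2-1). \tag{4}$$
Its discriminant is $4(s^4-4s^3+4)>0$, so $Q_s(\beta)<0$ at $\beta=(2-s)/(4-s)\in(s-1,1)$. Take $\rho_0=\rho=1$, with weights proportional to $\theta+\beta^2$, $\beta(1-\beta)$, $\beta(1-\beta)$. The weighted sum of $c_0,c_+,c_-$ is a positive multiple of $(Q_s(\beta),0)$.

*Blind case, $s<\kappa_4$.* Choose $\nu>s$ with $P_s(\nu)<0$. The identity
$$P_s(\nu)=2\theta(s-1)\nu^2-(\nu-s)(1-\theta\nu^2) \tag{5}$$
gives $\theta\nu^2<1$. Take $\beta=1$, $\hat a=(1-\theta\nu^2)/(2\theta\nu)$ and $\rho=1/(\theta\nu)$. The vectors $b_\pm$ exist because $1<\nu<\theta^{-1/2}<1/(s-1)$.

The functional $a+\nu\,b\cdot e_1$ vanishes at $c_\pm$ and equals $P_s(\nu)/(2\theta\nu(s-1))<0$ at $c_0$. Since $A_0>0$, it follows that $B_0\cdot e_1<0<B_\pm\cdot e_1$. Thus there are positive weights with $\sum\lambda_jB_j=0$. Averaging the functional gives $\sum\lambda_jA_j<0$.

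## 6 Conclusion

We found the exact worst-case replacement for the factor of two in the MR-CBF error bound. With one input the factor disappears, and with one barrier it nearly does. With many barriers and inputs it tends to $\sqrt2$ for general controllers and to $2$ for pointwise ones.

These results concern unconstrained inputs and invariance of the whole safe set. The extremal plants have unbounded safe sets, and a particular plant may tolerate much more error. Apart from (2) and (3), our controllers come with no claim of computational efficiency. The exact factors for a fixed number of barriers $1<K\le m$, and the corresponding limits under input bounds, remain open.

## Appendix A: From Finite Feasibility to Safety

Suppose that a feedback is locally Lipschitz near $\mathcal C$ and satisfies $a_k(x)+b_k(x)\cdot v>0$ at the true state, for all $x\in\mathcal C$ and all $k$. Then $\dot h_k>0$ at every point of $\mathcal C$ where $h_k=0$. No solution can leave $\mathcal C$, so the loop is safe. The next lemma supplies such feedbacks. Let $\mathcal R=(-\infty,0]\times\{0\}\subset\mathbb R\times\mathbb R^m$.

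**Lemma 2.** *Let $\iota\mapsto\mathcal P(\iota)\subset\mathbb R\times\mathbb R^m$ be locally bounded, with closed graph, on an open subset of a Euclidean space. Suppose that no convex combination of at most $m+1$ points of any $\mathcal P(\iota)$ lies in $\mathcal R$. Then there is a smooth map $v(\iota)$ with $a+b\cdot v(\iota)>0$ on $\mathcal P(\iota)$.*

*Proof.* Fix $\iota$ with $\mathcal P=\mathcal P(\iota)$ nonempty. If the compact set $\operatorname{conv}\mathcal P$ met $\mathcal R$, its lowest point on that ray would be a boundary point. Carathéodory's theorem in a supporting hyperplane would express this point using at most $m+1$ points of $\mathcal P$. The two sets are therefore disjoint.

As in [5, Lemma 1], strict separation gives $v_0\ge0$ and $v$ with $\min_{\mathcal P}(v_0a+b\cdot v)>0$. Increase $v_0$ slightly and divide by it to obtain a strictly feasible input. If $\mathcal P$ is empty, take any input. By local boundedness and the closed graph, the chosen input also works near $\iota$. A smooth partition of unity combines these local choices. ∎

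For $s>1$, we take $\mathcal P(\iota)$ to be the set of pairs $(a_k,b_k)$ arising from one of the following sets:
$$\begin{aligned}
\text{informed:}\quad&X(\hat x,\epsilon)=\{x\in\mathcal C:|x-\hat x|\le\epsilon\le r(x)/s\},&&\epsilon>0,\\
\text{blind:}\quad&X(\hat x)=\{x\in\mathcal C:s|x-\hat x|\le r(x)\},\\
\text{pointwise blind:}\quad&X(\hat c)=\{c:s\|c-\hat c\|\le r(c)\},&&r(\hat c)>0.
\end{aligned}$$
These maps have closed graphs. They are locally bounded because $r$ is $1$-Lipschitz and $s>1$. Every element has positive margin.

By (1), a true state in $\mathcal C$ belongs to the first two sets. Its coefficient vector belongs to the third for $\hat c=c(\hat x)$, and $r(\hat c)\ge(1-1/s)r(x)>0$. The upper bounds in Theorems 1 and 2 thus reduce to the finite hypothesis of Lemma 2.

## Appendix B: Single Barrier Proof

We prove the upper bounds in Theorem 1 for $m\ge2$. The case $m=1$ is covered by Appendix C.

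Translate so that $\hat x=0$. Suppose that points $x_i\in X$, with coefficients $(a_i,b_i)$, margins $r_i$ and weights $\lambda_i>0$, satisfy $\sum\lambda_ia_i\le0$ and $\sum\lambda_ib_i=0$. We show that $s\le\kappa_1$ in the informed case and $s\le\kappa_2$ in the blind case.

**Splitting the points.** Let $S=\{i:|b_i|\ge a_i\}$, and let $T$ be its complement. On $T$ we have $a_i=r_i>0$, so $S$ is nonempty. Write $\mathbb E$ for the normalized weighted average over $S$, and set
$$\bar x=\mathbb Ex,\quad\bar a=\mathbb Ea,\quad\bar b=\mathbb Eb,\quad V=\mathbb E|x-\bar x|^2,\quad V_b=\mathbb E|b-\bar b|^2 .$$
A variance is half the mean squared distance between two independent copies, so $V_b\le V$. If $\bar b=0$, then $\mathbb Er^2=V_b\le\mathbb E|x|^2$, which contradicts $r_i>|x_i|$. Hence $\bar b\ne0$, and $T$ is nonempty.

**Reducing $T$ to one point.** Choose $j\in T$ minimizing $\bar b\cdot b_j/a_j$. Replace all of $T$ by this point, with weight $\sum_T\lambda_ia_i/a_j$. This preserves $\sum\lambda_ia_i$ and does not increase $\sum\lambda_i\,\bar b\cdot b_i$. After normalization, there is $\mu\in(0,1)$ with
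$$\mu\bar a+(1-\mu)a_j\le0,\qquad\mu|\bar b|^2+(1-\mu)\,\bar b\cdot b_j\le0 .$$
Therefore $r_j\le\mu(a_j-\bar a)$ and $|\bar b|\le(1-\mu)|\bar b-b_j|$.

Put $D=|x_j-\bar x|$, so that $\mathbb E|x-x_j|^2=V+D^2$. The Lipschitz bounds give
$$a_j-\bar a\le\sqrt{V+D^2},\qquad V_b+|\bar b-b_j|^2\le V+D^2 .$$
Using $\mathbb Er^2=V_b+|\bar b|^2$ and $V_b\le V$, we obtain
$$r_j^2\le\mu^2(V+D^2),\qquad\mathbb Er^2\le V+(1-\mu)^2D^2. \tag{6}$$

**Informed case.** Scale so that $\epsilon=1$. Then $|x_i|\le1$ and $r_i\ge s$. With $\Delta=1+|\bar x|$, we have $D\le\Delta$ and $V\le\Delta(2-\Delta)$. By (6),
$$s^2\le\min\{2\mu^2\Delta,\ 2\Delta-\mu(2-\mu)\Delta^2\}.$$
For fixed $\Delta$, the first expression increases in $\mu$ and the second decreases. They cross at some $\mu'\in(0,1)$, where $\Delta=2(1-\mu'^2)/(\mu'(2-\mu'))$. Hence
$$s^2\le\frac{4\mu'(1-\mu'^2)}{2-\mu'}.$$
The derivative of the right side has the sign of $\mu'^3-3\mu'^2+1$. Its maximum on $(0,1)$ is thus attained at $\mu_*$, where it equals $4\mu_*^3=\kappa_1^2$.

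**Blind case.** Put $\theta=s^2-1>0$. Since $r_i\ge s|x_i|$, (6) gives
$$s^2|\bar x|^2\le(1-\mu)^2D^2-\theta V,\qquad s^2|x_j|^2\le\mu^2(V+D^2).$$
Here $D>0$, since otherwise $V=0$ and then $r_j=0$. By the Cauchy–Schwarz inequality,
$$s^2D^2\le s^2(|\bar x|+|x_j|)^2\le(\theta+\mu^2)\left(\frac{s^2|\bar x|^2}{\theta}+\frac{s^2|x_j|^2}{\mu^2}\right)\le(\theta+\mu^2)\left(\frac{(1-\mu)^2}{\theta}+1\right)D^2 .$$
Cancelling $D^2$ and expanding yields $\theta\le\mu(1-\mu)/2\le1/8$. Thus $s^2\le9/8=\kappa_2^2$. ∎

## Appendix C: Multiple Barrier Proof

The upper bounds in Theorem 2 rest on an inequality for average distances.

**Lemma 3.** *Let $x_1,\dots,x_N$ and $z$ be points of a normed space, not necessarily distinct, with $N\ge2$. There is a probability vector $\pi$ such that*
$$\max_i\sum_j\pi_j\|x_i-x_j\|\le\kappa\sum_j\pi_j\|z-x_j\|,$$
*where $\kappa=2-2/N$. In a Euclidean space one may take $\kappa=\sqrt{2-2/N}$.*

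*Proof.* For a symmetric matrix $d$, let $\pi$ maximize $I=\pi^\top d\pi$ over probability vectors. First-order optimality gives $(d\pi)_i\le I$, with equality when $\pi_i>0$. Put $\rho_j=\|z-x_j\|$ and $R=\sum\pi_j\rho_j$. We choose $d_{ij}\ge\|x_i-x_j\|$ and prove $I\le\kappa R$. This is immediate if $I\le R$.

*General norm.* Let $d_{ij}=\rho_i+\rho_j$ for $i\ne j$ and $d_{ii}=0$. On the support of $\pi$ we have $(1-2\pi_i)\rho_i=I-R$. If $I>R$, then every $\pi_i<1/2$, so $N\ge3$. Jensen's inequality gives
$$R=(I-R)\sum_i\frac{\pi_i}{1-2\pi_i}\ge\frac{I-R}{1-2/N},$$
as required.

*Euclidean norm.* Let $d_{ij}=|x_i-x_j|$. Now $\pi$ does not depend on $z$, so we may assume that $z$ minimizes $R$, that $z=0$, and that $I>R$. Then $z$ is not a support point, since that would give $R=I$. With sums taken over the support, stationarity gives $\sum\pi_ix_i/\rho_i=0$.

Put $H=\sum\pi_i/\rho_i$. For $j$ in the support, the Cauchy–Schwarz inequality gives
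$$I^2\le\Big(\sum_{i\ne j}\pi_i\rho_i\Big)\Big(\sum_i\frac{\pi_i d_{ij}^2}{\rho_i}\Big)=(R-\pi_j\rho_j)(R+\rho_j^2H).$$
Define probability vectors $p_j=\pi_j\rho_j/R$ and $q_j=\pi_j/(\rho_jH)$, both zero off the support. With $\theta=I^2/R^2-1>0$, the inequality reads $1+\theta\le(1-p_j)(1+p_j/q_j)$. Equivalently, $q_j\le\varphi(p_j)$, where
$$\varphi(p)=\frac{p(1-p)}{\theta+p}=1+\theta-p-\frac{\theta(1+\theta)}{\theta+p}.$$
This function is concave and $\varphi(0)=0$. Summing gives $1\le N\varphi(1/N)$, that is, $\theta\le1-2/N$. ∎

*Proof of the upper bounds in Theorem 2.* Let $N=m+1$, let $\kappa$ be the Euclidean constant of Lemma 3, and let $s>\kappa$. Take $x_1,\dots,x_N\in X(\hat x)$ and put $\rho_j=|x_j-\hat x|$. Since $r(x_j)>\kappa\rho_j$, there are inputs $v_j$ with
$$a_k(x_j)+b_k(x_j)\cdot v_j>\kappa\rho_j(1+|v_j|)\qquad\text{for all }k.$$
The Lipschitz bounds then give
$$\frac{a_k(x_i)+b_k(x_i)\cdot v_j}{1+|v_j|}>\kappa\rho_j-|x_i-x_j| .$$
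Average over $j$ with the weights $\pi$ from Lemma 3 for $z=\hat x$. The right side becomes nonnegative. Hence the convex combination $v$ of the $v_j$ with weights proportional to $\pi_j/(1+|v_j|)$ satisfies $a_k(x_i)+b_k(x_i)\cdot v>0$ for all $i$ and $k$. No convex combination of these pairs can lie in $\mathcal R$, so Lemma 2 applies.

For pointwise controllers, apply the same argument to $c_1,\dots,c_N\in X(\hat c)$, with the norm $\|\cdot\|$ and $\kappa=2-2/N$. ∎

## Appendix D: Closed-Form Controller Proof

We verify (2) and (3). Both are locally Lipschitz where they are used, since $\epsilon>0$ and $r(\hat c)>0$. Let $(a,b)$ be the true coefficients, and put $\rho=|x-\hat x|$ and $\beta=|\hat b|$. Then
$$|a-\hat a|\le\rho,\qquad2b\cdot\hat b\ge|b|^2+\beta^2-\rho^2,\qquad b\cdot\hat b\ge\beta(\beta-\rho). \tag{7}$$

**Controller (2).** Write $\kappa=\kappa_3$ and $\theta=\kappa^2-1$, and scale so that $\bar\epsilon=1$. Then $\rho<1$ and $\max\{a,|b|\}>\kappa$.

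If $|b|>\kappa$, then (7) gives $b\cdot v\ge\max\{1-\hat a,0\}>-a$.

If $a>\kappa$, then $\max\{1-\hat a,0\}\le2-\kappa$. For $\beta\ge1$ we have $b\cdot v\ge0$. For $\beta<1$,
$$a+b\cdot v>\kappa-\frac{2(2-\kappa)\beta(1-\beta)}{\theta+\beta^2}=\frac{Q_\kappa(\beta)}{\theta+\beta^2}\ge0,$$
because the discriminant of (4) vanishes at $\kappa_3$.

**Controller (3).** Write $\kappa=\kappa_4$ and $\theta=\kappa^2-1$, so that $\max\{a,|b|\}>\kappa\rho$. If $\beta=0$, then $|b|\le\rho$, so $a>0$ and $v=0$ suffices. Otherwise $v=\nu\hat b/\beta$, where $\nu>0$ satisfies $\hat a=\beta(1-\theta\nu^2)/(2\theta\nu)$.

If $|b|>\kappa\rho$, then (7) gives
$$a+b\cdot v>\hat a-\rho+\frac{\nu(\theta\rho^2+\beta^2)}{2\beta}=\frac{(\beta-\theta\nu\rho)^2}{2\beta\theta\nu}\ge0 .$$
If $a>\kappa\rho$, then $a+b\cdot v>\nu\beta-(\nu-\kappa)\rho$, which is positive for $\nu\le\kappa$. For $\nu>\kappa$, use $\rho<\hat a/(\kappa-1)$ and (5) to obtain
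$$a+b\cdot v>\frac{\beta P_\kappa(\nu)}{2\theta\nu(\kappa-1)}\ge0 .$$
Safety follows from the first paragraph of Appendix A. ∎

## Appendix E: Realizing the Examples

*Proof of Lemma 1.* Fix $0<s<s_0$ and put $\rho_j=|\xi_j|$. Choose $\eta,R>0$ so small that
$$s(1+\eta)(\rho_j+2R)\le r(c^j(\xi_j))-2R\qquad\text{for all }j. \tag{8}$$

**Plants.** Plant $j$ has state $x=(z,\xi,\tau,w)\in\mathbb R^K\times\mathbb R^d\times\mathbb R\times\mathbb R^N$ and dynamics
$$\dot z_k=a_k^j(\xi)+b_k^j(\xi)\cdot u,\qquad\dot\xi=0,\qquad\dot\tau=1,\qquad\dot w_i=B_i\cdot u .$$
Take $h_k=z_k$, $\alpha(h)=\eta h$, $\mathfrak L_a=1+\eta$ and $\mathfrak L_b=1$. On $\mathcal C$, the margin is at least $r(c^j(\xi))/(1+\eta)>0$. If the profiles coincide, so do the plants.

Scenario $j$ starts at $(\delta\mathbf 1,\xi_j,0,0)$ with $\delta>0$, an interior point of $\mathcal C$. By the last requirement in Definition 3, there is a linear map $Z_j$ such that $z=\delta\mathbf 1+Z_j(\tau,w)$ along this scenario, for every input.

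**Modules.** Let $\chi_j(z,\xi)\in[0,1]$ be a smooth cutoff that equals $1$ within distance $R$ of $(0,\xi_j)$ and $0$ beyond distance $2R$. Define
$$\hat x=x-\chi_j\,(z,\xi,0,0),\qquad\epsilon_j=\chi_j(\rho_j+2R)+(1-\chi_j)\frac{r(c^j(\xi))}{s(1+\eta)},$$
$$p_j(x)=\big(z-Z_j(\tau,w),\ \xi-\xi_j,\ \tau,\ w,\ \hat x\big).$$
The first four blocks form an invertible affine function of $x$. Thus $p_j$ has an affine left inverse, through which $\epsilon_j$ is a function of $y$. The estimator reads the last block. By (8), the module is $s$-accurate.

If all $\rho_j$ are equal, we may append $\log\epsilon_j$ to $y$. The maps $\hat q$ and $\epsilon$ are then the same in every scenario, so the controller may even know them in full.

**Indistinguishability.** Apply one input to all scenarios, and write $z^j$ for the value of $z$ in scenario $j$. The signals $\tau$ and $w$ are common. As long as every $|z^j|\le R$, all scenarios have
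$$\hat x=(0,0,\tau,w),\qquad p_j(x)=(\delta\mathbf 1,0,\tau,w,\hat x).$$
The values $f(\hat x)$ and $g(\hat x)$ agree because the profiles agree at $0$. If the $\rho_j$ are equal, the error bounds agree as well.

**Loss of safety.** Put $\Gamma=-\sum\lambda_jA_j>0$. For every input,
$$z^j_{k_j}=\delta+A_j\tau+w_j,\qquad\sum_j\lambda_jz^j_{k_j}=\delta-\Gamma\tau .$$
While all scenarios are in $\mathcal C$, we therefore have $\tau\le\delta/\Gamma$ and $0\le z^j_{k_j}\le\delta/\lambda_j$. It follows that $|w|$ and all $|z^j|$ are at most $M\delta$, where $M$ depends only on the trap. Choose $\delta<R/M$.

Suppose that one controller is safe in every scenario. Take a maximal closed-loop solution in scenario $1$, defined on $[0,T)$, and apply its input to the others. As long as every $|z^j|\le R$, causality makes all these trajectories closed-loop solutions. They are then safe, so $|z^j|\le M\delta<R$. By continuity, this persists throughout $[0,T)$. Hence $T\le\delta/\Gamma$ while the state stays bounded, which contradicts the continuation of safe solutions. ∎

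*Proof of Proposition 1.* Write $c_0=(a_0,b_0)$. By continuity we may assume that $b_0\ne0$. Choose a unit vector $e\perp b_0$, put $a^-=\min\{a_0,0\}$, and consider the polygonal path through
$$c_1=(a^--\zeta,\,-\zeta^2b_0),\qquad(a^-,\,\zeta e),\qquad c_0 .$$
Its second component never vanishes. Its length $\ell$ in the norm $\|\cdot\|$ tends to $r(c_0)$ as $\zeta\to0$. For small $\zeta$, we thus have $\ell<\Phi(c_0)$, and $c_1+\zeta^2c_0$ has negative first component and zero second component.

Parametrize the path by arc length on $[0,\ell]$ and extend it by constants. This gives a common profile and a trap with points $0$ and $\ell$. In the construction above, the error vanishes beyond distance $2R$ of $(0,\xi_j)$ and is at most $|\xi_j|+2R$ within that distance. On the latter region, the plant's coefficients tend uniformly to $c(\xi_j)$ as $\eta,R\to0$. Since $|\xi_j|<\Phi(c(\xi_j))$ at both points, both modules satisfy the bound $\Phi$ for small $\eta$ and $R$. By the proof of Lemma 1, no blind controller is safe with both. ∎
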